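# A Problem-Independent Re-planning Criterion for Open Loop Execution in Recoverable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that executes a plan in open loop must decide when to compute another. We show that a criterion reading only the cost paid since the last plan can compete with every re-planning strategy, including those that know the model and watch the state at all times. We assume a finite horizon, costs in $[0,1]$, plans of bounded length, a simulator with reusable seeds, and that the consequences of past actions can be repaired at an extra cost $D$. First, we give an algorithm that draws its plan from a maximal lottery over an open loop tree and drops it when its cost passes a uniformly random threshold. Second, suppose that some strategy has expected cost $C$ with $R$ plans. For any threshold width $w$, we prove that the algorithm builds $N\le 2R+2C/w$ trees and pays at most $C+wR+(D+1)N$, in expectation and up to a sampling factor that tends to one. Last, we prove lower bounds. The factor 2 and a cost of order $DR$ are unavoidable for agents that know the MDP only through the costs in open loop trees. The trade-off between $wR$ and $C/w$ is unavoidable, up to a constant, for agents that read the state only when they re-plan. Plans that minimize expected cost are not competitive under any criterion.

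## 1 Introduction

On-line tree search usually builds a tree, applies one action and discards the rest [Kocsis and Szepesvári, 2006]. This is so even for open loop planners, which compute whole action sequences [Bubeck and Munos, 2010; Weinstein and Littman, 2012]. Lecarpentier et al. [2018] proposed OLTA, which follows the tree until a *decision criterion* asks for a new one. Their criteria test state or return statistics against thresholds tuned for each problem, and their analysis does not cover these tests. They left open the construction of a problem-independent criterion, possibly for a restricted class of MDPs.

Several guarantees have appeared since. Kong and Indelman [2026] give sufficient conditions for skipping a re-planning without changing the action. Cheng et al. [2026] bound the regret of deviation-triggered predictive control under local perturbation assumptions. Musavi et al. [2026] use regret bounds to schedule updates in time-varying MDPs. To our knowledge, none of these works compares the number of plans with the number that the best strategy needs. The best strategy can also be sought directly, as with sensing costs [Hansen et al., 1996] or Markov metrical task systems [Coester and Tudose, 2026], at a cost that grows with the number of states. Expert tracking [Herbster and Warmuth, 1998; Blum and Burch, 2000] needs no simulator, but it observes the cost of every candidate at every step, and its bounds grow with the logarithm of their number.

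We ask for more than a bound on the loss. If *some* strategy performs well with few plans, the agent should perform about as well with about as few trees, and should simulate nothing between two trees. The paper makes three contributions.

1. We define an algorithm, OLLE, whose criterion never looks at the state (Section 3).
2. We prove that in recoverable MDPs it competes with all strategies at once, in cost and in number of plans. The leading constant on the cost tends to one as the sampling error and the probability of a failed repair vanish (Section 4).
3. We prove lower bounds for three classes of agents. One of them shows that no criterion can succeed if the planner keeps recommending the plan of best expected return (Section 5).

The closest technique is the dominating distribution of Lund et al. [1999] for Markov paging, shown to be 2-competitive by Pabbaraju and Vakilian [2025]. From it we borrow a random choice that outlasts any fixed rival with probability one half, known in voting theory as a maximal lottery [Fishburn, 1984]. Thresholds on accumulated cost are classical [Karlin et al., 1994; Levi et al., 2007], and Bell and Cover [1980] use uniform randomization to relate winning probabilities to expectations. Our step is to race plans against independent uniform thresholds. This turns the probability one half into a cost bound that does not lose a factor 2.

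## 2 Background

### 2.1 Markov Decision Process

An episode starts in $s_0$ and has steps $t=0,\dots,T-1$. The state space is arbitrary and the state includes the time. The action set $A$ has $K\ge2$ elements. Applying $a_t$ in $s_t$ leads to $F(s_t,a_t,\omega_t)$ and costs $\ell(s_t,a_t,\omega_t)\in[0,1]$, where the **seeds** $\omega_t$ are i.i.d. and $F,\ell$ are measurable.

The generative model draws seeds and evaluates $F$ and $\ell$, so different actions can be tried on the same seed [Ng and Jordan, 2000]. The agent does not observe the seeds of the real episode.

### 2.2 Tree Representation

A **plan** is an element of $A^h$. At time $t$, only its first $h_t=\min(h,T-t)$ actions matter. A **scenario** $\omega$ is a sequence of $h_t$ seeds. We write $L_k(s,p,\omega)$ for the total cost of the first $k$ actions of plan $p$ from state $s$ in scenario $\omega$.

The nodes of the open loop tree at $s$ are the action sequences of length at most $h_t$. Each node stores the state reached and the cost paid in each of $n$ independent scenarios. States are never compared, and building the tree takes at most $2nK^h$ calls to the model.

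### 2.3 Re-planning Strategies

A **strategy** $\pi$ chooses a plan at time 0. Before any later step it may replace its plan, and it must do so when the plan is exhausted. It may know the MDP, observe the whole past, randomize and compute without limit. We write $C(\pi)$ for its expected total cost and $R(\pi)$ for its expected number of plans, the first included.

Every closed loop policy is a strategy, and so is OLTA with any criterion. A planner that rebuilds its tree at every step also defines a strategy, which needs a new plan only when the recommended action contradicts the last recorded plan, or when that plan runs out.

### 2.4 Recoverability

Two states are **siblings** if two action sequences of equal length lead to them from $s_0$ under the same seeds. The MDP is **$(D,\delta)$-recoverable** if, for all siblings $s,s'$ at time $t$ and every plan $u$, there is a plan $u'$, called a *repair*, such that

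$$P_\omega\big(L_k(s,u',\omega)\le L_k(s',u,\omega)+D\ \text{ for all }k\le h_t\big)\ge1-\delta. \tag{1}$$

This is in the spirit of the chasing condition of Emek et al. [2020], but our algorithm never computes a repair. The constants depend on how the simulator uses its seeds. Every MDP is $(h,0)$-recoverable, and the following classes have constants independent of $h$.

**Exogenous dynamics.** If actions affect only the costs, siblings are equal and $D=\delta=0$.

**Stable control in an arbitrary environment.** Let $s=(z,x)$, where $z$ evolves independently of $x$ and of the actions, and $x$ lies in a set of diameter $\Delta$. Suppose that the update of $x$ is a $\lambda$-contraction in $x$ and that $\ell$ is $G$-Lipschitz in $x$. Then $u'=u$ gives $D=G\Delta/(1-\lambda)$ and $\delta=0$. No mixing of $z$ is required.

**Controllable dynamics with missteps.** Suppose that transitions follow a deterministic map, except on a set of seeds of probability $q$. Suppose also that this map can steer any position to any other in exactly $D$ steps. The repair joins the nominal trajectory of $u$ after $D$ steps and then copies $u$, so $\delta=qD$.

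## 3 OLLE (Open Loop Lottery Execution)

### 3.1 Description

OLLE has an offset $d\ge0$ and a width $w>0$. A **threshold** is a uniform variable on $[d,d+w]$. From a given state $s$ at time $t$, the **lifetime** of a plan is

$$\Lambda(p,\theta,\omega)=\min\big(\{k\le h_t: L_k(s,p,\omega)>\theta\}\cup\{h_t\}\big)\ \ge 1.$$

Two plans are compared by running them in the same scenario with independent thresholds. Given independent triples $(\omega^i,\theta_i,\theta_i')_{i\le n}$, let

$$\widehat M(p,u)=\frac1{2n}\sum_{i=1}^n\Big[\operatorname{sgn}\big(\Lambda(p,\theta_i,\omega^i)-\Lambda(u,\theta'_i,\omega^i)\big)+\operatorname{sgn}\big(\Lambda(p,\theta'_i,\omega^i)-\Lambda(u,\theta_i,\omega^i)\big)\Big].$$

This matrix is skew-symmetric. By the minimax theorem, there is a distribution $\mu$ on plans, a **maximal lottery**, such that

$$\sum_p\mu(p)\widehat M(p,u)\ge0\quad\text{for every plan }u. \tag{2}$$

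It can be found by linear programming. Appendix A replaces this program by polynomially many calls to a deterministic open loop planner.

> **Algorithm 1: OLLE**
>
> Repeat until the episode ends:
> 1. Read the current state and build its tree with $n$ fresh scenarios.
> 2. Compute $\mu$ satisfying (2), and draw a plan $p\sim\mu$.
> 3. Draw a fresh threshold $\theta$.
> 4. Execute $p$ until the cost paid under it exceeds $\theta$, or for $h_t$ steps if this does not happen earlier.

### 3.2 Decision Criterion

Step 4 takes one addition and one comparison per action. It uses no state observation, no metric and no simulation. The offset leaves a new plan room to recover from earlier mistakes, and the width sets the exchange rate between cost and plans.

We call one pass through Algorithm 1 a **phase**. Its length is the lifetime of $p$ under the real seeds.

## 4 Theoretical Analysis

The argument has three steps. Lemma 1 shows that the drawn plan lasts as long as any fixed rival about half of the time. Lemma 2 deduces that any other strategy must, on average, pay or re-plan during each phase. Theorem 1 adds up the phases. Throughout,

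$$\varepsilon=\sqrt{\frac{2h\ln K}{n}},\qquad \beta=1-\varepsilon-2\delta,$$

and we assume $\beta>0$.

**Lemma 1. The drawn plan outlasts any rival.** *Fix a state and a plan $u$. Let $p$ be drawn by steps 1 and 2, and let $\omega,\theta,\theta'$ be fresh and independent. Then*

$$P\big(\Lambda(p,\theta,\omega)\ge\Lambda(u,\theta',\omega)\big)\ge\frac{1-\varepsilon}2 .$$

*Proof.* For a fixed plan $v$, let $M(v,u)=\mathbb E\operatorname{sgn}(\Lambda(v,\theta,\omega)-\Lambda(u,\theta',\omega))$. Then $\widehat M(v,u)$ is an average of $n$ independent variables in $[-1,1]$ with mean $M(v,u)$. By Hoeffding's lemma, its error is sub-Gaussian with variance proxy $1/n$. There are $K^h$ plans, so

$$\mathbb E\max_v\big(\widehat M(v,u)-M(v,u)\big)\le\sqrt{2\ln(K^h)/n}=\varepsilon.$$

With (2), this gives $\mathbb E\,M(p,u)\ge-\varepsilon$. The claim follows from $\mathbf 1\{x\ge0\}\ge(1+\operatorname{sgn}x)/2$. ∎

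**Lemma 2. Upper bound on the number of phases.** *Let the MDP be $(D,\delta)$-recoverable. Run OLLE with parameters that are either fixed or drawn independently at the start of each phase. Fix $d\ge D$ and $w>0$, and let $N_{d,w}$ count the phases with these parameters. For every strategy $\pi$,*

$$\mathbb E N_{d,w}\le\frac2\beta\Big(R(\pi)+\frac{C(\pi)}w\Big).$$

*Proof.* Run OLLE and $\pi$ on the same seeds, with independent internal randomness. Let $\mathcal F_t$ be generated by the seeds before time $t$, the randomness of $\pi$, the randomness used by OLLE before time $t$, and any parameters drawn at time $t$. The event $E_t$ that a phase with parameters $(d,w)$ starts at $t$ belongs to $\mathcal F_t$. We condition on $\mathcal F_t$ and work on $E_t$.

The states $s$ of OLLE and $s'$ of $\pi$ are siblings. Let $u$ be the unexecuted part of the plan that $\pi$ uses at step $t$, padded to length $h$ with a fixed action. Let $u'$ be its first repair in lexicographic order. All of these are $\mathcal F_t$-measurable, and the coming real seeds $\omega$ form a fresh scenario.

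Let $\Lambda=\Lambda(p,\theta,\omega)$ be the length of the phase. Say that a plan of $\pi$ *ends* when it is replaced, or at time $T$. Define:

- $X_t$, the cost paid by $\pi$ at steps $t,\dots,t+\Lambda-1$;
- $Y_t$, the number of plans of $\pi$ that end at a time in $(t,t+\Lambda]$;
- $B_t$, the event that one of the inequalities in (1) fails.

Let $\theta'$ be a threshold independent of both runs. With lifetimes taken from $s$, we claim that

$$\mathbf 1\{\Lambda\ge\Lambda(u',\theta',\omega)\}\le Y_t+\mathbf 1_{B_t}+\mathbf 1\{\theta'<d+X_t\}. \tag{3}$$

Suppose that the left side is 1, that $Y_t=0$ and that $B_t$ does not occur. The current plan of $\pi$ ends by time $t+h_t$, so $Y_t=0$ implies $\Lambda<h_t$. It also implies that $\pi$ follows $u$ during the whole phase, so $X_t=L_\Lambda(s',u,\omega)$. Since $\Lambda(u',\theta',\omega)\le\Lambda<h_t$, the plan $u'$ has crossed its threshold within $\Lambda$ steps. Hence

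$$\theta'<L_\Lambda(s,u',\omega)\le L_\Lambda(s',u,\omega)+D\le X_t+d,$$

which proves (3).

The variable $\theta'$ is uniform on $[d,d+w]$ and independent of $X_t$. Taking expectations in (3), and applying Lemma 1 to $u'$, we obtain

$$\frac\beta2=\frac{1-\varepsilon}2-\delta\le\mathbb E\Big[Y_t+\frac{X_t}w\,\Big|\,\mathcal F_t\Big]\quad\text{on }E_t.$$

Multiply by $\mathbf 1_{E_t}$, sum over $t$ and take expectations. Phases are disjoint, so each step and each plan of $\pi$ is counted at most once. This gives $\frac\beta2\mathbb EN_{d,w}\le R(\pi)+C(\pi)/w$. ∎

**Theorem 1. OLLE competes with every strategy.** *In a $(D,\delta)$-recoverable MDP, run OLLE with offset $D$ and any width $w>0$. For every strategy $\pi$, with $C=C(\pi)$ and $R=R(\pi)$,*

$$R(\mathrm{OLLE})\le\frac2\beta\Big(R+\frac Cw\Big),\qquad C(\mathrm{OLLE})\le\frac{C+wR}\beta+(D+1)\,R(\mathrm{OLLE}).$$

*Proof.* The first bound is Lemma 2. A phase costs at most $\theta$ before its last step, and so at most $\theta+1$ in all. Each threshold is fresh and has mean $D+w/2$. Therefore

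$$C(\mathrm{OLLE})\le(w/2+D+1)\,R(\mathrm{OLLE}). \tag{4}$$

Apply the first bound to the term $(w/2)R(\mathrm{OLLE})$. ∎

The factor 2 lost in the race is cancelled by the mean $w/2$ of the uniform variable. For example, if $C>0$ and $w=\eta C/R$, then OLLE builds at most $2(1+1/\eta)R/\beta$ trees in expectation. It pays at most $(1+\eta)C/\beta$, plus $D+1$ per tree. When $\pi$ rebuilds its tree at every step, $R$ counts only the steps at which it contradicts or exhausts its recorded plan. OLLE does not have to identify these steps.

We now charge a price $c$ per plan, and write $J=C+cR$ and $J^*=\inf_\pi J(\pi)$.

**Corollary 1. Priced re-planning.** *Let the MDP be $(D,\delta)$-recoverable and let $c\ge1$.*

*(a) With $d=D$ and $w=c$,*
$$J(\mathrm{OLLE})\le\frac1\beta\Big(3+\frac{2(D+1)}c\Big)J^*.$$

*(b) Given a strategy with cost $C>0$ and $R$ plans, the choice $d=D$, $w=\sqrt{2(c+D+1)C/R}$ gives*
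$$J(\mathrm{OLLE})\le\frac1\beta\Big(\sqrt C+\sqrt{2(c+D+1)R}\Big)^2.$$

*(c) Let each phase use $d=w=c2^j$, where $j\ge1$ is drawn with probability proportional to $2^{-j}j^{-2}$. This requires no knowledge of $D$, and*
$$J(\mathrm{OLLE})\le\frac{28}\beta\Big(1+\frac Dc\Big)\log_2^2\Big(2+\frac{2D}c\Big)J^*.$$

*Proof.* Lemma 2 and (4) give $J(\mathrm{OLLE})\le\beta^{-1}(w+2(c+D+1))(R+C/w)$. Substituting $w$ proves (a) and (b).

For (c), the normalizer $Z=\sum_j2^{-j}j^{-2}$ lies in $[1/2,1]$. The expected cost of a phase, price included, is at most $c+1+\frac{3c}{2Z}\sum_jj^{-2}\le7c$. Let $i\ge1$ be the least integer with $c2^i\ge D$, so that $2^i\le2+2D/c$. Each phase draws $i$ with probability at least $2^{-i}i^{-2}$. Lemma 2 then yields $2^{-i}i^{-2}R(\mathrm{OLLE})\le2J^*/(\beta c)$. Hence $J(\mathrm{OLLE})\le14\cdot2^ii^2J^*/\beta$. ∎

In (c), the only parameter of the criterion is the price of a plan.

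## 5 Worst-Case Analysis

We test the bounds on four environments, by proof rather than by simulation. In each of them $h=T$. The last three consist of one cost-free step followed by $m$ independent epochs.

### 5.1 Classes of Strategies

**Mean-based.** Every plan minimizes the expected cost from the state where it is chosen, with or without a discount factor in $(0,1)$. The criterion is arbitrary and may know the MDP. This covers OLTA with an exact planner.

**Cost-monitoring.** The strategy may know the MDP, but it reads the state only when it re-plans. In between, it sees only its own costs.

**Tree-based.** The strategy is not told which MDP it is in and does not inspect states. At every step it sees its past costs and the *profile* of the current state $s$, which is the joint law of $(L_k(s,p,\omega))_{k,p}$. It thus gets the costs of an infinitely sampled tree for free.

OLLE is both cost-monitoring and tree-based.

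### 5.2 Two-Lane Environment

The state is a lane, 0 or 1, which flips with probability $q=1/k^2$ at each step, for an integer $k\ge3$. Actions 0 and 1 cost nothing if they match the lane, and cost 1 otherwise. A third action always costs $1/(2k)$. Let $T\ge k^2$ and $c=1$.

**Proposition 1. No criterion can rescue expected-cost plans.** *Here $J^*\le2qT$, whereas every mean-based strategy has $J\ge\sqrt q\,T/2$.*

*Proof.* Repeating the current lane and re-planning after each flip costs nothing. It uses at most $1+qT\le2qT$ plans in expectation.

The dynamics are exogenous, so a mean-based plan minimizes the expected cost of each step separately. After $j\ge k$ steps, the lane differs from the initial one with probability

$$\frac{1-(1-2q)^j}2\ge\frac{1-e^{-2/k}}2\ge\frac1k-\frac1{k^2}>\frac1{2k}.$$

This probability is also at most $1/2$. So the plan uses the third action after its first $k$ steps. If it is executed for $j$ steps, it contributes at least $1+(j-k)^+/(2k)\ge j/(2k)$ to $J$. Summing over plans gives $T/(2k)$. ∎

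Corollary 1(a) gives $J(\mathrm{OLLE})\le10qT/\beta$ here. The mean-based actions are exactly the node-wise optimal actions of Lecarpentier et al. [2018], and their competitive ratio diverges as the noise vanishes. Karlin et al. [1992] found a similar failure of expectations in paging.

### 5.3 Late Forecast Environment

An epoch has $B$ steps, with $B$ even. At each step the agent guesses a fair bit and pays 1 for an error. At a time $U$, uniform in $\{0,\dots,B-1\}$ and not announced beforehand, the remaining bits of the epoch appear in the state. The dynamics are exogenous. Re-planning at each $U$ gives $C=m(B-1)/4$ and $R=m+1$.

**Proposition 2. The trade-off is necessary.** *For $R\le N\le C/3$, every cost-monitoring strategy $\sigma$ with $R(\sigma)\le N$ has $C(\sigma)\ge C+CR/(96N)$.*

*Proof.* In an epoch, let the *delay* be the time from $U$ to the first re-planning at or after $U$, or to the end of the epoch if there is none. Every step before that moment costs $1/2$ in expectation. So $C(\sigma)-C$ is at least half the expected total delay.

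Fix the past, the randomness of $\sigma$ and the bits of the epoch. Consider the times at which $\sigma$ would re-plan if it never saw a forecast. They do not depend on $U$. Let $k$ of them be smaller than $B/2$. All $k$ are used when $U\ge B/2$, so the expected sum of $k$ over the epochs is at most $2N$.

For an integer $x\ge1$, at most $(k+1)x$ values $U<B/2$ have delay less than $x$. The expected total delay is therefore at least

$$x\Big(\frac m2-\frac{(2N+m)x}B\Big).$$

Take $x=\lfloor mB/(12N)\rfloor$, which is at least 1 and at least $mB/(24N)$. Since $m\le N$, the last display is at least $xm/4\ge m^2B/(96N)$. Conclude with $mB\ge4C$ and $m\ge R/2$. ∎

For $4R\le N\le\sqrt{CR}$, Theorem 1 with $w=4C/N$ gives at most $N/\beta$ plans and cost at most $(C+5CR/N)/\beta$. As $n$ grows, the two bounds on the excess cost thus match up to a constant on their common range.

### 5.4 Elimination Environment

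An epoch starts with all $K$ actions alive and has $K-1$ stages of $B$ steps. On entering each stage, a uniformly random living action dies. Living actions cost 0 and dead ones cost 1.

Each epoch has a *label*, which is an action fixed in the definition of the MDP. When the label dies, the final survivor is drawn uniformly from the living actions and shown in the state. Later deaths are uniform among the other living actions. The dynamics are exogenous, and the order of deaths is uniform whatever the label.

A strategy that knows the labels plays them, and switches to the survivor when a label dies. It has cost 0 and at most $m+1$ plans.

**Proposition 3. The factor 2 is necessary.** *For every $\eta>0$ there are $K,B,m$ such that every tree-based $\sigma$ has $R(\sigma)+\eta C(\sigma)\ge(2-\eta)(m+1)$ for some labels.*

*Proof.* Draw the labels independently and uniformly. Profiles do not depend on labels that have not yet died. Consider the stage entered with $k$ living actions. The label is among them with probability $k/K$. Given this event and the earlier observations, the label is uniform among them and independent of the remaining order of deaths.

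Take the plan held just before this stage. Let $a$ be its most frequent action in this stage, and $a'$ its most frequent action in the last stage of the epoch. Each of the following events has conditional probability at least $\frac1k(1-\frac1k)$:

- The label survives this stage, and $a$ is dead during it. Then $\sigma$ re-plans or pays at least $B/K$ within this stage.
- The label dies in this stage, and $a'$ is not the final survivor. Then $\sigma$ re-plans or pays at least $B/K$ between the start of this stage and the end of the epoch.

The events that occur concern disjoint time intervals. Averaging over the labels,

$$R(\sigma)+\frac KBC(\sigma)\ge\frac{2m}K\sum_{k=2}^K\Big(1-\frac1k\Big).$$

Take $K$ and $m$ large, and then $B\ge K/\eta$. ∎

### 5.5 Two-Door Environment

This example uses the familiar fact that open loop values ignore future information. There are two actions and $D$ is a positive integer. In each epoch the agent chooses one of two doors at no cost, and then guesses $D$ fair bits, paying 1 per error.

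Behind the labelled door, the bits come from the seed of the door step and are shown in the state. Behind the other, each bit comes from the seed of the step at which it is guessed. Siblings merge at the end of the epoch, so the MDP is $(D,0)$-recoverable with $u'=u$. Knowing the labels gives $C=0$ and $R=m+1$.

**Proposition 4. The recovery cost is necessary.** *Every tree-based $\sigma$ has $C(\sigma)\ge D(R-1)/4$ for some labels, however often it re-plans.*

*Proof.* Draw the labels independently and uniformly. Before a door is chosen, the profile attaches two independent uniform strings to the two doors, whichever is labelled. So $\sigma$ takes the other door with probability $1/2$, and then pays $D/2$ in expectation. Sum over the $m$ epochs. ∎

Let $c\ge1$ and let $D$ be an integer. By Corollary 1(a) and Propositions 3 and 4, the infimum of the competitive ratios of tree-based strategies on $(D,0)$-recoverable MDPs lies between $\max(2,D/(4c))$ and $3+2(D+1)/c$. It is therefore $\Theta(1+D/c)$.

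## 6 Conclusion

Recoverable MDPs admit a problem-independent decision criterion: re-plan when the accumulated cost passes a random threshold. The guarantee requires a planner that draws a plan likely to outlast its rivals, and no criterion achieves it with plans of least expected cost.

Our bounds count trees, and each tree can still take time exponential in $h$. We do not know the exact competitive ratio for $D=0$ and large $c$, which lies between 2 and 3. We also do not know whether the recovery cost must be paid once per tree, as in Theorem 1, or only once per plan of the competing strategy.

## Appendix

### A. Drawing the Plan with an Ordinary Planner

A *planner call* finds a plan minimizing a sum of given functions of its lifetimes in the $n$ fixed scenarios. This is a deterministic open loop problem.

**Proposition 5. Polynomially many planner calls suffice.** *Step 2 can be replaced by $r=\lceil64nh/\varepsilon^2\rceil$ planner calls. The results of Section 4 then hold with $2\varepsilon$ in place of $\varepsilon$.*

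*Proof.* We use the following result of Kalai and Vempala [2005]. Suppose that the decision set has $\ell_1$-diameter at most $\Delta$, that cost vectors have $\ell_1$-norm at most $G$, and that all inner products lie in $[0,1]$. Then Follow the Perturbed Leader makes one linear minimization per round, and its expected regret on any fixed sequence of $r\ge\Delta/G$ cost vectors is at most $2\sqrt{\Delta Gr}$.

List each triple $(\omega^i,\theta_i,\theta'_i)$ twice, once with the thresholds exchanged. For $i\le2n$ and $k\le h_t$, set

$$x(p)_{ik}=\mathbf 1\{\Lambda(p,\theta_i,\omega^i)=k\},\qquad y(u)_{ik}=\frac{1-\operatorname{sgn}(k-\Lambda(u,\theta'_i,\omega^i))}{4n}.$$

Then $x(p)\cdot y(u)=(1-\widehat M(p,u))/2$, and we may take $\Delta=4n$ and $G=h$.

Draw $p_j$ by Follow the Perturbed Leader, with a fresh perturbation, against $y(p_1),\dots,y(p_{j-1})$. Let $\mu_j$ be its conditional law, and extend $\widehat M$ bilinearly to distributions. For every realized sequence and every $u$, the regret bound reads

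$$\sum_j\widehat M(u,p_j)\le\sum_j\widehat M(\mu_j,p_j)+8\sqrt{nhr}.$$

Each term of the right-hand sum has conditional mean $\widehat M(\mu_j,\mu_j)=0$. So a uniformly chosen $p\in\{p_1,\dots,p_r\}$ satisfies $\mathbb E\widehat M(p,u)\ge-8\sqrt{nh/r}\ge-\varepsilon$. Use this in place of (2) in Lemma 1. ∎

### B. Following a Policy Exactly

Recoverability is not needed when the agent must reproduce a given deterministic policy $\varphi$, for instance a state-wise optimal one. Call a strategy **faithful** if it executes $\varphi(s_t)$ at every step. Checking this requires evaluating $\varphi$, so the saving here is in plan changes, such as transmissions to a remote vehicle, and not in computation.

At each re-planning, simulate $n$ independent runs of $\varphi$ of length $h_t$ and merge their action strings into a prefix tree. Descend from the root. If the two largest child counts are $a\ge b$, with $b=0$ for a single child, go to the second child with probability $b/(2a)$ and to the first otherwise. Break ties in a fixed order. Re-plan when the next planned action differs from $\varphi(s_t)$ or the plan runs out.

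**Theorem 2. The ratio for exact following is 3/2.** *In every MDP, this strategy uses in expectation at most $\frac32(1+\frac1n)$ times as many plans as any faithful strategy. No ratio below $3/2$ holds for strategies that know only, at each step, the law of the future action string of $\varphi$.*

*Proof.* Consider a node with total count $\nu$, and a child with count $z$ that is chosen with probability $f$. Then

$$z(1-f)\le(\nu-z)/2. \tag{5}$$

For the first child, the left side is $b/2$. For the second, it is $b-b^2/(2a)\le a/2$. For any other, it is $z\le(a+b)/2$.

At the start of a phase, let $u$ be the padded remaining plan of a faithful rival. Let $X$ be the real action string of the next $h_t$ steps. Call the phase a *win* if our plan $p$ starts with the longest common prefix of $X$ and $u$. In that case the rival's plan ends during the phase. Summing over phases as in Lemma 2, it suffices to prove that a win has conditional probability at least $\frac{2n}{3(n+1)}$.

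We use a leave-one-out argument, as in Haussler et al. [1994]. Condition on the multiset formed by $X$ and the $n$ samples, so that $X$ is uniform in it. Let $m_k$ count its strings that start with $u_{1:k}$, and put $m_{h_t+1}=0$.

When $X$ starts with $u_{1:k}$, the child counts at the proper prefixes of $u_{1:k}$ do not depend on which such string $X$ is. Hence neither does the probability $Q_k$ that $p$ starts with $u_{1:k}$. Put $Q_k=0$ if $m_k=0$. The sequence $Q_k$ is non-increasing and $Q_0=1$. The probability $W$ of a win satisfies

$$W=\sum_{k=0}^{h_t}\frac{(m_k-m_{k+1})Q_k}{n+1},\qquad 1-W=\sum_{k=0}^{h_t-1}\frac{m_{k+1}(Q_k-Q_{k+1})}{n+1}.$$

Inequality (5) with $z=m_{k+1}-1$ and $\nu=m_k-1$ gives

$$(m_{k+1}-1)(Q_k-Q_{k+1})\le(m_k-m_{k+1})Q_k/2.$$

This also holds trivially when $m_{k+1}\le1$. Summing over $k$ yields $1-W\le W/2+1/(n+1)$, which is the required bound.

For the lower bound, take $h=T$, one initial step, and $m$ epochs of $B$ steps. The actions of $\varphi$ are independent fair bits, and each epoch has a label in $\{0,1\}^B$. While the bits agree with the label, the state shows only the current bit. At the first disagreement it shows all the remaining bits of the epoch. A faithful strategy that knows the labels needs at most $m+1$ plans.

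Draw the labels uniformly. The law of the future action string reveals nothing about their unused bits. Step $j$ of an epoch is reached without an earlier disagreement with probability $2^{1-j}$. Given this, consider the plan held just before step $j$.

- With probability $1/4$, bit $j$ agrees with the label but not with this plan. This forces a re-planning at step $j$.
- With probability $\frac12(1-2^{j-B-1})$, bit $j$ disagrees with the label and the plan is wrong somewhere in steps $j,\dots,B$. This forces a re-planning in that interval.

The events that occur concern disjoint intervals. The expected number of plans per epoch is therefore at least

$$\sum_{j=1}^B2^{1-j}\Big(\frac34-2^{j-B-2}\Big)=\frac32\big(1-2^{-B}\big)-B2^{-B-1}.$$

Some choice of labels attains the average. Letting $B$ and $m$ grow gives the ratio $3/2$. ∎
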